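# On the Price of Functoriality in Higher-Order Sheaf Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

On a graph, every assignment of matrices to incidences is a sheaf, so a neural network can learn one freely. In order $k\ge1$ the restriction maps must also be functorial, or else cohomology and the Hodge decomposition are lost. We determine, up to a constant factor, the stalk width needed to enforce functoriality, either by a penalty or by the architecture. On every simplicial complex, an explicit local layer turns arbitrary $d\times d$ restriction maps into an exact sheaf of width $(k+2)d$. On triangulated surfaces of any genus, no extra width is needed. In every dimension $n\ge3$ and every order $1\le k<n$, a constant-factor increase is unavoidable. There are bounded-degree $n$-manifolds on which an arbitrarily small penalty does not place the maps near any sheaf of width $(1+c)d$. There are also sheaves on such manifolds that no exactly functorial local architecture of that width approximates. The lower bound rests on a rank-metric Schur lemma for quantum expanders.

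## 1 Introduction

Sheaf neural networks [8] became a flexible tool once the sheaf itself could be learned [4]. On a graph this poses no structural difficulty: a network outputs one matrix per incidence, and whatever it outputs is a sheaf.

Hume and Liò [10] carry sheaf diffusion to orders $k\ge1$, where its inductive bias is described by sheaf cohomology. They ask whether the appropriate sheaf can be learned, and propose to generate the restriction maps between ranks $k-1$, $k$ and $k+1$ with multilayer perceptrons (MLPs). Trainable restriction maps on cell complexes also appear in [18]. But on three consecutive ranks functoriality imposes quadratic equations, which unconstrained outputs need not satisfy.

Ayzenberg et al. open their list of problems with this difficulty [1, Problems 1 and 2]. They ask for a mathematical basis for sheaf learning beyond dimension one, and for architectures that reflect the commutativity relations. As a naive solution they suggest adding the failure of commutativity to the loss. Does such a penalty work? Can an architecture be functorial by construction and still reach every sheaf?

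The two questions turn out to have the same answer, which depends on the stalk width and on the dimension of the domain. Our contributions are these.

- We give a local polynomial layer that produces an exact sheaf from arbitrary restriction maps on any graded poset, after widening the stalks. It moves nearly functorial maps only slightly, and the exponent in this bound is optimal.
- We prove that on manifolds of dimension at least three the stalks must grow by a constant factor, for both penalties and architectures. The constants do not depend on the width, and the obstruction persists if only the up- and down-Laplacians are compared.
- We prove that on surfaces, whatever their genus and vertex degrees, no widening is needed.

The penalty question is an instance of Ulam stability, which goes back for matrices to Voiculescu's almost commuting unitaries [19]. Allowing extra dimensions is known as flexible stability [2, 14], and versions for cochains on complexes are studied in [6]. The closest results we know are the failure of flexible Hilbert–Schmidt stability for $\mathbb Z^2\rtimes\mathrm{SL}_2(\mathbb Z)$ [11] and the flexible permutation stability of surface groups [13]. These concern unitaries or permutations. A sheaf may have singular restriction maps, so it can absorb a defect by switching off cells or by routing it through new channels. A lower bound has to exclude both. Further sources of ideas are credited where they are used.

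Section 2 formalizes the problem and states the main theorem. Section 3 constructs the layer, Section 4 proves the lower bound, and Section 5 treats surfaces.

**Notation and Convention.** Complexes are finite. Manifolds are compact, combinatorially triangulated, and not necessarily connected. We write $\|M\|$ for the operator norm and $\|M\|_2^2=\operatorname{tr}(M^\top M)/d$, where $d$ is always the width of the system being approximated. We often use that

$$\text{at most } d\,\|M\|_2^2/t^2 \text{ singular values of } M \text{ exceed } t. \tag{1}$$

## 2 Motivation: What Does It Mean to Learn a Higher-Order Sheaf?

### 2.1 Restriction Systems

Fix a simplicial complex $X$ and an order $k\ge1$. Let $S=S_k(X)$ be the poset of simplices of dimensions $k-1$, $k$ and $k+1$, written $\sigma$, $\tau$ and $\rho$ respectively. An **incidence** is a covering relation in $S$. Between any $\sigma<\rho$ lie exactly two simplices $\tau,\tau'$, and these four simplices form a **diamond**.

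**Definition 2.1.** A **restriction system** $F$ of width $d$ assigns a real $d\times d$ matrix $F_{s\le t}$ to each incidence. It is **contractive** if all its matrices have norm at most $1$. Its **defect** is given by

$$\operatorname{def}(F)^2=\frac1{|S|}\sum_{\text{diamonds}}\big\|F_{\tau\le\rho}F_{\sigma\le\tau}-F_{\tau'\le\rho}F_{\sigma\le\tau'}\big\|_2^2 .$$

It is a **sheaf** if its defect is zero. If $G$ has width $d'\ge d$, we pad $F$ with zeros and put

$$\operatorname{dist}(F,G)^2=\frac1{|S|}\sum_{\text{incidences}}\big\|G_{s\le t}-F_{s\le t}\oplus0\big\|_2^2 .$$

The usual formulas define codifferentials and Laplacians for any restriction system. The squared defect is the normalized squared Frobenius norm of $\mathrm d^k\mathrm d^{k-1}$. Unless it vanishes, the gradient and curl spaces are not orthogonal and there is no $k$th cohomology.

### 2.2 Penalties and Architectures

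**Definition 2.2.** A **learner** of width $d'$ has a fixed radius $r$ and feature dimension $f$. It receives a complex with ordered vertices and a feature in $[0,1]^f$ on each incidence, and returns a restriction system of width $d'$. Each output matrix is a continuous function of the features within distance $r$. This function depends only on the isomorphism type of that ordered neighborhood. A learner is **exact** if all its outputs are sheaves.

This covers the MLP learners of [4, 10], as well as message passing networks of fixed depth with continuous layers and bounded input features. For a class of complexes and widths $d\le d'$, the two questions of the introduction ask whether the following properties hold.

- **(P) The penalty is sound.** For every $\delta>0$ there is $\varepsilon>0$ such that, on every complex in the class, each contractive system of width $d$ and defect at most $\varepsilon$ is within distance $\delta$ of a sheaf of width $d'$.
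- **(A) Exact architectures are universal.** For every $\delta>0$ there is an exact learner of width $d'$ such that, on every complex in the class, each contractive sheaf of width $d$ is within distance $\delta$ of one of its outputs.

**Theorem 2.3.**

1. On the class of all simplicial complexes, (P) and (A) hold with $d'=(k+2)d$. For $k=1$ they hold with $d'=2d$.
2. For $k=1$, on the class of complexes in which every edge lies in at most two triangles, (P) and (A) hold with $d'=d$.
3. Let $n\ge3$ and $1\le k\le n-1$. There are $c,C>0$ such that, on the class of closed $n$-manifolds with vertex degrees at most $C$, both (P) and (A) fail for every $d\ge1$ and every $d\le d'\le(1+c)d$.

The number of extra channels that functoriality costs on $n$-manifolds is therefore zero for $n=2$ and $\Theta_n(d)$ for $n\ge3$.

| Domains | Width $d$ | Width $(1+c)d$ | Width $(k+2)d$ |
|---|:-:|:-:|:-:|
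| Surfaces | ✓ Theorem 5.1 | ✓ | ✓ |
| $n$-manifolds, $n\ge3$ | ✗ | ✗ Theorem 4.1 | ✓ |
| All complexes | ✗ | ✗ | ✓ Theorem 3.1 |

*Table 1: Validity of (P) and (A).*

## 3 Widening the Stalks Always Suffices

We work first on a general poset. The construction uses a familiar device from representation theory: an extension degenerates to a direct sum when one of its parts is rescaled.

**Theorem 3.1.** Let $S$ be a finite graded poset with ranks $0,\dots,h$, in which each non-maximal element has at most $q$ elements strictly below it. Let $F$ assign a $d\times d$ matrix to each covering relation, and let $0<\lambda\le1$. There is a sheaf $F^\lambda$ of width $(q+1)d$ such that $F^\lambda_{t\le u}$ is a polynomial in the matrices of $F$ at or below $u$.

Suppose that $F$ is contractive, and that any two of its composites with the same endpoints differ by at most $\varepsilon$ in norm. Then every covering relation satisfies

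$$\|F^\lambda_{t\le u}-F_{t\le u}\oplus0\|\le(2+\sqrt q)\,(\lambda+\varepsilon\lambda^{1-h}).$$

*Proof.* For $s\le t$, let $K_{st}$ be the average of the composites of $F$ along saturated chains from $s$ to $t$, with $K_{tt}=I$. Put $P(t)=\bigoplus_{s\le t}\mathbb R^d$. The coordinate inclusions $\iota_{tu}:P(t)\to P(u)$ form a sheaf. For non-maximal $t$, define the invertible map

$$\Theta_t(z)=\Big(\sum_{s\le t}K_{st}z_s,\ \big(\lambda^{\operatorname{rk}t}z_s\big)_{s<t}\Big).$$

For maximal $t$, let $\Theta_t$ be the first component alone. For $t<u$ put $F^\lambda_{t\le u}=\Theta_u\iota_{tu}\Theta_t^{-1}$, and pad with zeros to the common width. These maps are functorial because the inclusions are.

Let $u$ cover $t$. The vector $z=\Theta_t^{-1}(x,y)$ has $z_s=\lambda^{-\operatorname{rk}t}y_s$ for $s<t$, and $z_t=x-\sum_{s<t}K_{st}z_s$. Hence the first component of $F^\lambda_{t\le u}(x,y)$ is

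$$F_{t\le u}\,x+\lambda^{-\operatorname{rk}t}\sum_{s<t}\big(K_{su}-F_{t\le u}K_{st}\big)y_s .$$

If $u$ is not maximal, the other nonzero components are $\lambda y_s$ for $s<t$, together with $\lambda^{\operatorname{rk}u}x-\lambda\sum_{s<t}K_{st}y_s$. The bound follows from $\|K_{su}-F_{t\le u}K_{st}\|\le\varepsilon$, $\|K_{st}\|\le1$, $\operatorname{rk}t\le h-1$ and $\operatorname{rk}u\ge1$. ∎

For $0<\varepsilon\le1$, the choice $\lambda=\varepsilon^{1/h}$ gives an error of order $\varepsilon^{1/h}$. This exponent is optimal at any width. Take two chains of length $h\ge2$ sharing only their endpoints, with every map equal to $a=\varepsilon^{1/h}$ on one chain and $0$ on the other. A sheaf whose maps are all within $\gamma$ of these must satisfy $2a^h-(a+\gamma)^h\le\gamma^h$. So $\gamma$ is at least a constant multiple of $a$.

*Proof of Theorem 2.3(1).* On $S_k(X)$ the layer gives each $k$-simplex one new copy of $\mathbb R^d$ per facet:

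$$F^\lambda_{\sigma\le\tau}x=(F_{\sigma\le\tau}x,\ \lambda x\text{ in slot }\sigma),$$

$$F^\lambda_{\tau\le\rho}(x,y)=F_{\tau\le\rho}x+\lambda^{-1}\sum_{\sigma<\tau}(K_{\sigma\rho}-F_{\tau\le\rho}F_{\sigma\le\tau})y_\sigma .$$

These formulas define a sheaf for every $\lambda>0$, and

$$\operatorname{dist}(F,F^\lambda)^2\le(k+1)\lambda^2+\operatorname{def}(F)^2/(2\lambda^2).$$

Taking $\lambda^2=\operatorname{def}(F)$ when the defect is nonzero proves (P), with $\varepsilon$ independent of $d$. For (A), fix a small $\lambda$, let the features encode the entries of $F$, and output $F^\lambda$.

For $k=1$ one new copy per edge is enough. Let the new component of $\mathrm d^0x$ on the edge $uv$ be $\lambda(x_u+x_v)$. On a triangle, the map

$$L(x_u,x_v,x_w)=(x_u+x_v,\ x_v+x_w,\ x_u+x_w)$$

is invertible with $\|L^{-1}\|=1$. If $E$ is that triangle's block row of $\mathrm d^1\mathrm d^0$, append the columns $-\lambda^{-1}EL^{-1}$ to its block row of $\mathrm d^1$. The new codifferentials compose to zero, and the squared distance is at most $2\lambda^2+\operatorname{def}(F)^2/\lambda^2$. ∎

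## 4 Why Can't the Widening Be Avoided?

**Theorem 4.1.** Let $n\ge3$ and $1\le k\le n-1$. There are $c,C>0$ and closed $n$-manifolds $X_N^+$ and $X_N$, for $N\ge2$, with vertex degrees at most $C$, such that the following hold whenever $1\le d\le d'\le(1+c)d$.

- (a) $X_N^+$ carries a contractive system of width $d$ and defect at most $C/N$, whose distance from every sheaf of width $d'$ exceeds $c$.
- (b) $X_N$ carries a contractive sheaf of width $d$ such that every sheaf of width $d'$ within distance $c$ of it uses at least $cN^c$ distinct matrices.

A few extra channels allow each diamond to fail by a matrix of small rank. We show that certain holonomies nevertheless retain a well-defined scalar part, and that these scalars satisfy linear equations exactly. We then choose equations whose solutions are rigid.

### 4.1 A Schur Lemma in the Rank Metric

Kassabov [12] proved that there are absolute constants $m$ and $\kappa>0$ such that every symmetric group has at most $m$ generators with Kazhdan constant at least $\kappa$. This means that in any unitary representation without invariant vectors, each vector $v$ is moved by at least $\kappa\|v\|$ by some generator.

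Following Harrow [9], apply this to conjugation on the traceless endomorphisms of the standard representation of $\mathrm{Sym}(d+1)$. That representation is absolutely irreducible, so for every $d$ we obtain a **quantum expander** $U_1,\dots,U_m\in\mathrm O(d)$:

$$\max_i\|[M,U_i]\|_2\ge\kappa\,\big\|M-\tfrac{\operatorname{tr}M}{d}I\big\|_2\quad\text{for all }M. \tag{2}$$

The next lemma places no bound on $A$. Converting rank information into norm information through an orthogonal projection is the idea behind the dimension expanders of Lubotzky and Zelmanov [15]. Here we apply it to the graph of a suitably normalized matrix.

**Lemma 4.2.** Put $\eta_0=\kappa/200$. Let $A,U_1',\dots,U_m'$ be real $d\times d$ matrices with $\|U_i'-U_i\|\le\eta_0$ and $\operatorname{rank}[A,U_i']\le\eta_0^2d$ for all $i$. Then $\operatorname{rank}(A-\theta I)<d/10$ for some real $\theta$.

*Proof.* Put $j=\lceil d/10\rceil$, and let $s_j$ denote the $j$th largest singular value. Choose a real $\theta$ minimizing $s_j(A-\theta I)$. If the minimum is zero, we are done. Otherwise divide $A-\theta I$ by this minimum to obtain a matrix $B$ with

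$$s_j(B)=1\le s_j(B-\mu I)\quad\text{for all real }\mu. \tag{3}$$

Let $\Pi$ be the orthogonal projection onto $\Gamma=\{(v,Bv)\}\subset\mathbb R^{2d}$, and put $\hat U=U_i\oplus U_i$. If $[B,U_i']v=0$, then $U_i'\oplus U_i'$ sends $(v,Bv)$ into $\Gamma$. Thus $(I-\Pi)\hat U$ has norm at most $\eta_0$ on a subspace of $\Gamma$ of codimension at most $\eta_0^2d$. Its norm on all of $\Gamma$ is at most $1$. Since $\hat U$ is orthogonal,

$$\|[\Pi,\hat U]\|_2^2=2\|(I-\Pi)\hat U\Pi\|_2^2\le4\eta_0^2 .$$

The first block column of $\Pi$ consists of $R=(I+B^\top B)^{-1}$ and $BR$. Let $r$ and $b$ be their normalized traces. By (2),

$$\|R-rI\|_2\le\tfrac1{100},\qquad\|BR-bI\|_2\le\tfrac1{100}.$$

More than $0.9d$ eigenvalues of $R$ are at least $1/2$, so $r>0.45$. Also $|b|\le\|BR\|\le1/2$. With $\mu=b/r$, the matrix

$$M=(B-\mu I)R=(BR-bI)-\mu(R-rI)$$

therefore has $\|M\|_2\le0.03$.

By (1), at most $0.0576d$ singular values of $M$ exceed $1/8$, and at most $0.0025d$ eigenvalues of $R$ lie below $1/4$. Hence $B-\mu I=MR^{-1}$ has norm at most $1/2$ on a subspace of codimension less than $d/10$. This gives $s_j(B-\mu I)\le1/2$, contradicting (3). ∎

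### 4.2 A Rigid Linear System

We use the graph underlying Margulis's expanders [16]. Let $g_1(a,b)=(a+b,b)$ and $g_2(a,b)=(a,a+b)$. A **site** is a point $u\in\{0,\dots,N-1\}^2$. Write $u^i=g_iu-N\chi_{i,u}$ for the site congruent to $g_iu$ modulo $N$. The carry $\chi_{i,u}$ lies in $\{0,1\}^2$, and $u\mapsto u^i$ is a bijection.

The system $\mathcal L_N$ has unknowns $p_u\in\mathbb R^2$ and $z_u\in\mathbb R$. Its equations at the site $u$ are

$$p_{u^i}=g_ip_u-z_u\chi_{i,u},\qquad z_{u^i}=z_u\qquad(i=1,2).$$

It has the **standard solution** $p_u=u/N$, $z_u=1$.

The system $\mathcal L_N^+$ has two further equations at each $u$ for which $u'=u+(1,0)$ is a site. They say that $z_u=z_{u'}$, and that $p_u$ and $p_{u'}$ have the same first coordinate. The standard solution satisfies these up to $1/N$.

The following is a counting form of the ping-pong argument for relative property (T) [5].

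**Lemma 4.3.** If a real assignment violates $\mathcal L_N$ at no more than $b$ sites, then $p_u=z_uu/N$ at all but $4b$ sites.

*Proof.* Put $e_u=p_u-z_uu/N$. If the equations at $u$ hold, then $e_{u^i}=g_ie_u$. To a nonzero vector $(x,y)$ assign the ratio $x/y\in\mathbb R\cup\{\infty\}$. Let $E_+$ and $E_-$ be the sets of sites where $e_u\ne0$ and the ratio lies in $(0,\infty]$ and $(-\infty,0]$ respectively.

The maps $g_1$ and $g_2$ send $(0,\infty]$ onto its disjoint subsets $(1,\infty]$ and $(0,1]$. Hence $2(|E_+|-b)\le|E_+|$. Their inverses send $(-\infty,0]$ onto its disjoint subsets $(-\infty,-1]$ and $(-1,0]$. Hence $2(|E_-|-b)\le|E_-|$. So each set has at most $2b$ elements. ∎

### 4.3 From Linear Systems to Manifolds

Only three ranks of the complex carry restriction maps, so we first check that they determine the fundamental group.

**Lemma 4.4.** Let $B$ be a connected $n$-manifold, possibly with boundary, and let $1\le k\le n-1$. The Hasse diagram of $S_k(B)$, with its diamonds filled in, has the same fundamental group as $B$, via its inclusion in the barycentric subdivision.

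*Proof.* The filled diagram is the order complex of $S_k(B)$. We reach it by deleting vertices of the barycentric subdivision. By van Kampen's theorem, deleting a vertex with simply connected link preserves $\pi_1$.

First delete the simplices of dimensions $j=0,\dots,k-2$, in this order. Each link is a sphere or ball of dimension $n-j-1\ge2$. Then delete those of dimensions $j=n,\dots,k+2$, in this order. By taking complements of vertex sets, each link is a subdivision of the $(j-k)$-skeleton of a $j$-simplex, with $j-k\ge2$. All these links are simply connected. ∎

Let $\mathcal L$ be $\mathcal L_N$ or $\mathcal L_N^+$, written in scalar variables. Each equation sets a signed sum of at most four variables to zero, with repetitions allowed. Each variable occurs at most eight times. For the rest of this section, $C$ denotes constants depending only on $n$.

**The manifold.** We use a plumbing construction [17]. Write $\Sigma_{g,\ell}$ for the orientable surface of genus $g$ with $\ell$ boundary circles. Fix a triangulation of $T=S^1\times S^1\times(S^1)^{n-3}$.

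- A variable with $\ell$ occurrences receives the block $S^1\times\Sigma_{m,\ell}\times(S^1)^{n-3}$. Call its first factor the **fiber**.
- An equation with $\ell$ terms receives the block $\Sigma_{0,\ell}\times S^1\times(S^1)^{n-3}$.

Identify each boundary component with $T$, factor by factor. In an equation block, orient each boundary circle of $\Sigma_{0,\ell}$ according to the sign of its term.

There are finitely many types of block. Triangulate each type once, extending the triangulation of $T$ and making the boundary a full subcomplex. Glue the blocks along one copy of $T$ for each occurrence of a variable in an equation. The result $X(\mathcal L)$ is a closed $n$-manifold with vertex degrees at most $C$ and at most $CN^2$ simplices.

In each type of variable block, fix closed walks $\gamma,\alpha_1,\dots,\alpha_m$ in the Hasse diagram, based at one $k$-simplex. They represent the fiber and one loop from each handle, and they exist by Lemma 4.4. The following closed walks are null-homotopic:

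- **(R1)** each commutator $[\gamma,\alpha_i]$, within its variable block;
- **(R2)** for each equation, a product of conjugates of the fibers $\gamma^{\pm1}$ of its terms, with exponents given by their signs, within the union of the equation block and the adjacent blocks.

These unions have finitely many types. By Lemma 4.4, each walk in (R1) or (R2) is therefore, up to backtracking, a product of at most $C$ conjugates of diamond boundaries within the stated blocks.

**The restriction system.** Let $x$ be an assignment of values in $[-1,1]$ to the variables. We construct a real $1$-cochain $a$ on the barycentric subdivision. Fix a cocycle $a_T$ on $T$ dual to its first circle.

On a variable block with value $x_\nu$, let $a$ be $x_\nu$ times a fixed cocycle that is dual to the fiber and equals $a_T$ on every boundary component.

On an equation block, the boundary values $x_\nu a_T$ extend to a cocycle whenever the equation holds. Choose this extension linearly in the solution. Then extend the choice linearly to all values of the terms, keeping the prescribed boundary values. The coboundary of $a$ on the block is the residual of the equation times a fixed cochain.

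Next, on each type of variable block, fix a flat edge labeling by the free group on $m$ generators. Choose it to be trivial on the boundary and along $\gamma$, and to send $\alpha_i$ to the $i$th generator. Substitute $U_i$ for that generator, and use $I$ on the equation blocks. This gives a flat orthogonal labeling $O$. Define

$$F^x_{s\le t}=\beta\,e^{a(s,t)}\,O(s,t),$$

where the constant $\beta>0$ makes all these matrices contractive. Their inverses have norm at most $C$. Each diamond commutes up to $C$ times the largest residual of $x$.

The **holonomy** of a closed walk is the product of its matrices, with an inverse for each downward step. The factors $\beta$ cancel. In the block of $x_\nu$, the holonomies of $\gamma$ and $\alpha_i$ are therefore $e^{x_\nu}I$ and $U_i$.

### 4.4 Recovering Exact Equations

Let $H$ be a system of width $d$, and let $\eta>0$. Call an incidence **good** if $H_{s\le t}-F^x_{s\le t}$ is the sum of a matrix of norm at most $\eta$ and a matrix of rank at most $\eta d$. Call a block good if all its incidences are good.

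**Lemma 4.5.** There is $\eta>0$, depending only on $n$, with the following property. Suppose the two composites of $H$ around each diamond differ by a matrix of rank at most $\eta d$. Then each good variable block has a value $\hat x_\nu$, with $|\hat x_\nu-x_\nu|\le1/2$, such that:

1. every equation whose block and adjacent blocks are good holds exactly for $\hat x$;
2. two good variable blocks of the same type that carry the same matrices of $H$ have the same value.

*Proof.* On good incidences, remove the low-rank terms from $H$ to obtain $\tilde H$ with $\|\tilde H_{s\le t}-F^x_{s\le t}\|\le\eta$. For small $\eta$ these matrices are invertible. In a good block, the holonomy of $\tilde H$ around a diamond differs from $I$ by rank at most $5\eta d$.

The function $M\mapsto\operatorname{rank}(M-I)$ is subadditive under products and invariant under conjugation and inversion. So the holonomy of a walk in (R1) or (R2) differs from $I$ by rank at most $C\eta d$ whenever the blocks involved are good.

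In a good variable block, let $A$ and $U_i'$ be the holonomies of $\tilde H$ along $\gamma$ and $\alpha_i$. Then

$$\|A-e^{x_\nu}I\|\le C\eta,\qquad\|U_i'-U_i\|\le C\eta,\qquad\operatorname{rank}[A,U_i']\le C\eta d.$$

For small $\eta$, Lemma 4.2 gives a real $\theta_\nu$ with $\operatorname{rank}(A-\theta_\nu I)<d/10$. This number is an eigenvalue of $A$, so it lies within $C\eta$ of $e^{x_\nu}$. Put $\hat x_\nu=\log\theta_\nu$.

For claim 1, replace each of the at most four fiber holonomies in (R2) by its scalar. The scalar matrix $(\prod\theta_\nu^{\pm1}-1)I$ then has rank less than $4d/10+C\eta d<d$, so it is zero.

For claim 2, the matrices of $\tilde H$ on the two blocks differ by rank at most $2\eta d$ at each incidence, and so do their inverses. The two fiber holonomies differ by rank at most $C\eta d$. Hence $(\theta_\nu-\theta_{\nu'})I$ has rank less than $2d/10+C\eta d<d$, and it is zero. ∎

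*Proof of Theorem 4.1.* Put $X_N=X(\mathcal L_N)$ and $X_N^+=X(\mathcal L_N^+)$. Let $F=F^x$ for the standard solution $x$. On $X_N$ this is a sheaf, and on $X_N^+$ its defect is at most $C/N$.

Let $G$ be a sheaf of width $d'\le(1+c)d$ with $\operatorname{dist}(F,G)\le c$. Let $H$ consist of the upper-left $d\times d$ corners of its matrices. The corner of a composite differs from the composite of the corners by rank at most $d'-d$. So the diamonds of $H$ commute up to rank $2cd$, and Lemma 4.5 applies if $2c\le\eta$.

By (1), an incidence is good whenever $\|H_{s\le t}-F_{s\le t}\|_2^2\le\eta^3$. Hence at most $Cc^2\eta^{-3}N^2$ incidences are not good, and each of them affects boundedly many sites. Put $\hat x_\nu=x_\nu$ on the variable blocks that are not good.

For small $c$, Lemmas 4.5 and 4.3 show that at least $0.9N^2$ sites $u$ have three good variable blocks, satisfy all their equations, and obey

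$$\hat p_u=\hat z_u\,u/N,\qquad\hat z_u\ge1/2. \tag{4}$$

(a) There are at least $N^2/3$ disjoint pairs of sites $u$ and $u'=u+(1,0)$. So both members of some pair have the properties above. The extra equations at $u$, together with (4), give $\hat z_u/N=0$. This is a contradiction.

(b) By (4), the triple $(\hat p_u,\hat z_u)$ determines $u$. So the good blocks have at least $(0.9N^2)^{1/3}$ distinct values. If $G$ uses $K$ distinct matrices, claim 2 of Lemma 4.5 allows at most $CK^C$ values. After decreasing $c$, we get $K\ge cN^c$. ∎

*Proof of Theorem 2.3(3).* Theorem 4.1(a) refutes (P). Suppose an exact learner had, for every $N$, an output within $c/2$ of the sheaf in Theorem 4.1(b).

At bounded degree there are finitely many types of neighborhood, so the learner is uniformly continuous. Rounding the features to a fixed finite grid therefore moves the output by at most $c/2$. The new output is still a sheaf, and it uses a number of distinct matrices that is bounded independently of $N$. This contradicts Theorem 4.1(b) for large $N$. ∎

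The networks of [10] use the sheaf only through its up- and down-Laplacians. Could a very different sheaf supply almost the same operators? It cannot.

**Corollary 4.6.** After decreasing $c$, Theorems 4.1 and 2.3(3) remain true when $\operatorname{dist}(F,G)^2$ is replaced by

$$\frac1{|S|}\sum_{\bullet\in\{\mathrm{up},\mathrm{down}\}}\big\|\Delta^k_{G,\bullet}-\Delta^k_{F,\bullet}\oplus0\big\|_2^2 .$$

*Proof.* Choose a $k$-simplex $\tau_\sigma>\sigma$ for each $\sigma$, and a $k$-simplex $\tau_\rho<\rho$ for each $\rho$. Replace the matrices of $G$ by

$$G_{\sigma\le\tau}G_{\sigma\le\tau_\sigma}^\top\qquad\text{and}\qquad G_{\tau_\rho\le\rho}^\top G_{\tau\le\rho}.$$

This preserves functoriality. Let $H$ consist of the upper-left corners of the new matrices.

The same replacement applied to $F$ is a bounded change of basis at the simplices $\sigma$ and $\rho$. It preserves holonomies based at $k$-simplices, so Lemma 4.5 still applies. If $G$ uses $K$ distinct matrices, then $H$ uses at most $2K^2$. It remains to show that all but $Cc^2\eta^{-3}N^2$ incidences are good.

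Two distinct $k$-simplices share at most one facet and at most one $(k+1)$-dimensional coface. So for $\tau\ne\tau_\sigma$, the matrix $H_{\sigma\le\tau}$ is, up to sign, the corner of an off-diagonal block of the down-Laplacian. We can apply (1) to these blocks with $\eta/C$ in place of $\eta$.

For $\tau=\tau_0:=\tau_\sigma$, choose two further $k$-simplices $\tau_1,\tau_2>\sigma$. They exist because $\sigma$ has codimension at least two. Let $M_{ij}$ be the corner of $G_{\sigma\le\tau_i}G_{\sigma\le\tau_j}^\top$. Then

$$\operatorname{rank}\begin{pmatrix}M_{21}&M_{20}\\M_{01}&M_{00}\end{pmatrix}\le d'.$$

Suppose the three blocks with $i\ne j$ are good to tolerance $\eta/C$, and remove their low-rank errors. Taking a Schur complement shows that $M_{00}$ differs from $\tilde M_{01}\tilde M_{21}^{-1}\tilde M_{20}$ by rank at most $d'-d+3\eta d/C$. For $F$ the corresponding identity is exact. So this incidence is good as well.

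The incidences $\tau\le\rho$ are treated in the same way, using three facets of $\rho$. The rest of the argument is unchanged. ∎

## 5 Surfaces Need No Widening

**Theorem 5.1.** Let $k=1$, $d\ge1$ and $\delta>0$. There are $\varepsilon>0$ and a finite set $\Lambda$ of $d\times d$ matrices with the following property. If every edge of $X$ lies in at most two triangles, then each contractive system of width $d$ and defect at most $\varepsilon$ is within distance $\delta$ of a sheaf whose matrices lie in $\Lambda$.

A surface of large genus may be an expander, so we cannot break it into independent small pieces. Instead we cut it along arcs. The restriction of a system to an arc has no continuous invariants, and this lets us repair the pieces separately and reassemble them.

### 5.1 Zigzags

A **zigzag** is a poset $Z$ whose Hasse diagram is a path. The group $\mathrm{GL}_d(\mathbb R)^Z$ acts on systems of width $d$ on $Z$ by changes of basis. By Gabriel's theorem [7], this action has finitely many orbits.

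Let $Y_j$ be the union of the orbits of dimension at most $j$, with $Y_{-1}=\varnothing$. Each $Y_j$ is closed, because orbit dimension is the rank of the differential of the action. On zigzags and on the pieces below, we measure a system by the largest norm of its matrices.

**Lemma 5.2.** For all $\gamma,\eta>0$ there is $\xi>0$ with the following property. Let $A,A'\in Y_j$ have norm at most $2$, lie at distance at least $\eta$ from $Y_{j-1}$, and satisfy $\|A-A'\|\le\xi$. Then they are related by a change of basis within $\gamma$ of the identity.

*Proof.* Orbits are semialgebraic, so the boundary of an orbit consists of orbits of smaller dimension. The finitely many $j$-dimensional orbits are therefore closed, and hence open, in $Y_j\setminus Y_{j-1}$. In particular they are locally compact, so each orbit map is open onto its orbit.

Choose a neighborhood $\mathcal N$ of the identity such that $\mathcal N\mathcal N^{-1}$ lies within $\gamma$ of the identity. The sets $\mathcal N\cdot A$ are neighborhoods in $Y_j$ that cover the compact set in the statement. Take $\xi$ smaller than a Lebesgue number of this cover. ∎

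### 5.2 Cutting and Regluing

*Proof of Theorem 5.1.* We choose parameters $M,\gamma,J,\varepsilon$, in this order. To **discard** a triangle is to set the three maps into it to zero. This makes its diamonds commute, and costs at most $3/|S|$ in squared distance.

*Step 1. (Cutting into pieces.)* The link of a vertex is a union of paths and cycles. Discard every $M$th triangle along each of these, for a total of at most $3|S|/M$ triangles. Then split each vertex into one copy for each component of its remaining link. Splitting changes neither incidences nor diamonds.

Edges in no remaining triangle are unconstrained, and we leave their maps alone. What remains is a surface with boundary, in which each vertex meets fewer than $2M$ triangles.

Each component with fewer than $M$ triangles is a piece by itself. In the other components, choose a maximal set of **root** triangles at pairwise dual distance greater than $2M$. There are at most $|S|/M$ roots. Grow a breadth-first spanning forest of the dual graph from the roots. Its depth is at most $2M$.

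Gluing the triangles of one tree along its tree edges gives a polygon. From the midpoint of each side of this polygon, draw a path along the tree to the boundary of the root. Since the polygon is planar, these paths can be drawn disjointly. Discard the root. The paths cut the rest of the polygon into sectors, one for each corner.

In the surface, the paths join at midpoints to form at most $|S|$ disjoint **arcs**. The arcs cut the surface into **pieces**, each the union of the sectors at one vertex. Whenever an arc meets an edge, it continues into every undiscarded triangle containing that edge.

The arcs divide open edges and triangles into **cells**, and we count vertices as cells too. The cells of a piece form a poset, to which $F$ pulls back. Each arc is a zigzag of crossing points and chords, and so is the row of cells along either side of it. The cells within one open simplex form a tree under adjacency across arcs. All these posets and trees have size at most some $L=L(M)$.

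*Step 2. (Choosing a scale.)* We define $1=\eta_0>\eta_1>\dots>\eta_J$ recursively. Given $\eta_i$, choose $\xi_i\le\min(\gamma,\eta_i/2)$ so that Lemma 5.2 holds with parameters $\gamma$, $\eta_i/2$ and $2\xi_i$ on all zigzags of size at most $L$. Then choose $\eta_{i+1}<\eta_i$ so that the following holds.

> Suppose a contractive system on a piece has all diamonds commuting up to $\eta_{i+1}$, and its restriction to each side $Z$ is within $\eta_{i+1}$ of a prescribed set $Y_{j(Z)}$. Then it is within $\xi_i$ of a sheaf on the piece whose restriction to each side $Z$ lies in $Y_{j(Z)}$.

Such an $\eta_{i+1}$ exists by compactness, since all the conditions are closed and there are finitely many shapes of piece.

Call an arc $Z$ **ambiguous at level $i$** if the distance from $F|_Z$ to some $Y_j$ lies in $(\eta_{i+1},\eta_i]$. Each arc is ambiguous at no more than $Ld^2+1$ levels. Fix a level $i<J$ with at most $(Ld^2+1)|S|/J$ ambiguous arcs.

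For an unambiguous arc, let $j(Z)$ be the least $j$ such that $F|_Z$ is within $\eta_{i+1}$ of $Y_j$. Its distance from $Y_{j(Z)-1}$ then exceeds $\eta_i$.

Call a piece **bad** if it borders an ambiguous arc, or contains a diamond that fails to commute by more than $\eta_J$ in norm. The number of bad pieces is at most

$$\Big(\frac{2(Ld^2+1)}{J}+\frac{d\operatorname{def}(F)^2}{\eta_J^2}\Big)|S|. \tag{5}$$

On every other piece, replace $F$ by the sheaf supplied above. On bad pieces keep $F$. Denote the resulting matrices by $\tilde G$.

*Step 3. (Regluing.)* Consider an arc with no bad piece on either side. The restrictions of $\tilde G$ to its two sides lie in $Y_{j(Z)}$. They are within $2\xi_i$ of each other, and at least $\eta_i/2$ from $Y_{j(Z)-1}$. Lemma 5.2 gives an isomorphism between them within $\gamma$ of the identity. Along all other arcs use identity matrices. Discard every triangle that meets a bad piece.

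In each open simplex $s$, choose a base cell. Transport its basis to every other cell $\tilde s$ along the tree of cells, using the matrices just chosen. This gives matrices $g_{\tilde s}$ within $O(L\gamma)$ of $I$. Define

$$G_{s\le t}=g_{\tilde t}^{-1}\,\tilde G_{\tilde s\le\tilde t}\,g_{\tilde s},$$

where $\tilde s\le\tilde t$ are incident cells of $s$ and $t$.

If $s$ is a vertex, there is only one such pair. If $s$ is an edge and $t$ is undiscarded, neighboring pairs lie on opposite sides of one arc, whose isomorphism intertwines their matrices. So the formula does not depend on the pair.

Finally, each diamond of an undiscarded triangle can be evaluated on the cells at its corner. These lie in a single piece, on which $\tilde G$ is a sheaf. Hence $G$ is a sheaf.

*Step 4. (Accounting.)* Matrices that are not set to zero move by $O(L\gamma)$. The number of discarded triangles is at most $4|S|/M$ plus $L$ times the bound (5). Choosing $M$ large, $\gamma$ small, $J$ large and $\varepsilon$ small therefore gives $\operatorname{dist}(F,G)\le\delta/2$.

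To obtain $\Lambda$, first round the matrices of $F$ to a finite $\varepsilon$-net of contractions. This moves $F$, and changes its defect, by $O(\varepsilon)$. Then make each choice in Steps 2 and 3 a function of the level, the shapes and the matrices involved. Only finitely many matrices can occur in $G$. ∎

*Proof of Theorem 2.3(2).* Theorem 5.1 gives (P). For (A), it suffices to build an exact learner that can output every $\Lambda$-valued sheaf.

Choose disjoint closed intervals $I_A\subset[0,1]$ for $A\in\Lambda$. Let $g$ be a continuous matrix-valued function equal to $A$ on $I_A$. Let $\psi$ be a continuous function equal to $1$ at the midpoints of these intervals and $0$ outside their interiors.

Apply $g$ to the scalar feature of each incidence. If the three diamonds of a triangle then commute, multiply the three maps into it by the product of $\psi$ over its nine incidences. Otherwise set these three maps to zero.

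Wherever that product is nonzero, the nine matrices are locally constant in the features. So the rule is continuous. It is exact, and it outputs any $\Lambda$-valued sheaf when the features are the corresponding midpoints. ∎

**Remark 5.3.** Call a class of complexes *hyperfinite* if, for every $\delta>0$, discarding $\delta|S|$ of the $(k+1)$-simplices leaves clusters of bounded size, no two of which share a $k$-simplex. The proof above applies to such clusters in every order, with no arcs needed. So (P) and (A) hold with $d'=d$ on hyperfinite classes, which include bounded-degree meshes of uniformly polynomial growth. This is the standard use of hyperfiniteness in property testing [3]. It shows that the manifolds of Section 4 could not have been such meshes.

## 6 Conclusion

Higher-order sheaves can be learned, and the cost is paid in stalk width. An explicit layer makes any sheaf learner exactly functorial after a constant-factor widening, and it can approximate every sheaf of the original width. The widening can be omitted on surfaces and on hyperfinite domains. On general manifolds of dimension at least three it cannot be omitted, and a sublinear number of extra channels does not replace it.

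Our upper and lower bounds match only up to a constant, and we have not optimized $c$. It would be interesting to find the exact factor, which lies in $(1,2]$ for $k=1$, and to decide whether it grows with $k$. The proof for surfaces uses compactness and gives no practical rate, and we do not know whether its $\varepsilon$ can be chosen independently of $d$. Finally, the new channels in Theorem 3.1 carry slow diffusion modes of their own. Their effect on trained networks remains to be tested.

## References

[1] A. Ayzenberg, T. Gebhart, G. Magai, G. Solomadin. Sheaf theory: from deep geometry to deep learning. arXiv:2502.15476, 2025.

[2] O. Becker, A. Lubotzky. Group stability and Property (T). *J. Funct. Anal.* 278, 2020.

[3] I. Benjamini, O. Schramm, A. Shapira. Every minor-closed property of sparse graphs is testable. *Adv. Math.* 223, 2010.

[4] C. Bodnar, F. Di Giovanni, B. Chamberlain, P. Liò, M. Bronstein. Neural sheaf diffusion: a topological perspective on heterophily and oversmoothing in GNNs. *NeurIPS*, 2022.

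[5] M. Burger. Kazhdan constants for SL(3, ℤ). *J. reine angew. Math.* 413, 1991.

[6] M. Chapman, A. Lubotzky. Stability of homomorphisms, coverings and cocycles I: equivalence. arXiv:2310.17474, 2023.

[7] P. Gabriel. Unzerlegbare Darstellungen I. *Manuscripta Math.* 6, 1972.

[8] J. Hansen, T. Gebhart. Sheaf neural networks. arXiv:2012.06333, 2020.

[9] A. Harrow. Quantum expanders from any classical Cayley graph expander. *Quantum Inf. Comput.* 8, 2008.

[10] J. Hume, P. Liò. On the sheafification of higher-order message passing. arXiv:2509.23020, 2025.

[11] A. Ioana, P. Spaas, M. Wiersma. Cohomological obstructions to lifting properties for full C*-algebras of property (T) groups. *Geom. Funct. Anal.* 30, 2020.

[12] M. Kassabov. Symmetric groups and expander graphs. *Invent. Math.* 170, 2007.

[13] N. Lazarovich, A. Levit, Y. Minsky. Surface groups are flexibly stable. arXiv:1901.07182, 2019.

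[14] A. Lubotzky, G. Salomon. ℤ² is flexibly stable in the operator norm. arXiv:2607.17578, 2026.

[15] A. Lubotzky, E. Zelmanov. Dimension expanders. *J. Algebra* 319, 2008.

[16] G. Margulis. Explicit constructions of concentrators. *Problemy Peredachi Informatsii* 9, 1973.

[17] W. Neumann. A calculus for plumbing applied to the topology of complex surface singularities and degenerating complex curves. *Trans. Amer. Math. Soc.* 268, 1981.

[18] L. Shikhman, S. Gilbertie. Cellular sheaf neural operators for structure-preserving surrogate modeling of constrained PDEs. arXiv:2606.00937, 2026.

[19] D. Voiculescu. Asymptotically commuting finite rank unitary operators without commuting approximants. *Acta Sci. Math. (Szeged)* 45, 1983.
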